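\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Two-sample tests of composite hypotheses under common contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two groups of a comparative study often receive their outliers from the same source. Such common contamination cancels in the robust Wald-type tests of Ghosh, Martin, Basu and Pardo when complete homogeneity is tested. We ask whether it can be made to cancel for general composite hypotheses. We construct Wald-type tests that have a chi-square null limit and root-$N$ power whenever the two populations differ, for every common contaminating distribution and every contamination proportion below one. When the populations may be close, we determine up to constants the minimax separation for testing that a contrast equals a given margin. The result holds jointly in the sample size, the margin, the contamination proportion and the discrepancy between the two contaminations. Under common contamination, equality of two normal means can be tested at the rate $N^{-1/2}$ and equality of the variances only at the rate $N^{-1/4}$, while the least favourable margin for the difference of the means requires $N^{-1/12}$.
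\end{abstract}

\section{Introduction}

Comparisons of two groups in medicine, biology and reliability are often disturbed by outliers that have the same source in both samples. For instance, a misdiagnosed patient, on whom the treatment has no effect, may be randomized to either arm of a clinical trial.

To describe this, let $\{f_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^p$ open, be a family of positive densities with respect to a $\sigma$-finite measure on a Borel subset $\mathcal X$ of a Euclidean space. Write $F_\theta$ for the corresponding distribution. We observe independent random samples of sizes $n$ and $m$ from
\begin{equation}\label{model}
G_i=\eta F_{\theta_i}+(1-\eta)Q_i,\qquad i=1,2,
\end{equation}
where the weight $\eta$ and the distributions $Q_1,Q_2$ on $\mathcal X$ are unknown. The contamination is called \emph{common} if $Q_1=Q_2$. We put $N=nm/(n+m)$ and wish to test
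\begin{equation}\label{hyp}
H_0:\psi(\theta_1,\theta_2)=0\quad\mbox{against}\quad H_1:\psi(\theta_1,\theta_2)\ne0,
\end{equation}
for a smooth function $\psi$ with values in $\mathbb R^r$.

\citet{GMBP} proposed Wald-type tests of (\ref{hyp}) based on the minimum density power divergence estimator (MDPDE) of \citet{BHHJ}. For the hypothesis $\theta_1=\theta_2$, they noticed that the influence of an outlier disappears when the same outlier occurs in both samples. In that case $G_1=G_2$, so permutation tests such as those of \citet{Lambert} are also exact. There is no such symmetry in the Behrens--Fisher problem, in the comparison of two variances, or in a trial with a non-inferiority margin. Can common contamination be made to cancel for these hypotheses too, and at what cost in power? The possible gain is large, because unrelated contaminations of proportion $\varepsilon$ hide parameter differences of order $\varepsilon$ at every sample size; see \citet{CGR}.

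Our starting point is that, under common contamination,
\begin{equation}\label{diff}
G_1-G_2=D_\lambda:=\eta(F_{\theta_1}-F_{\theta_2}),\qquad \lambda=(\theta_1,\theta_2,\eta).
\end{equation}
If $\theta_1\ne\theta_2$, this signed measure determines $\lambda$, and fitting it yields tests with no bias from the contamination. The difficulty lies near the diagonal $\theta_1=\theta_2$, and our main results give its exact order. For example, take two normal populations with unknown variances and a common contamination of proportion at most $\varepsilon$. For small $|c|$, the least detectable departure from $\mu_1-\mu_2=c$ is of order
\[
N^{-1/2}+\min\{\varepsilon|c|,\ N^{-1/2}|c|^{-5}\}.
\]

Several of the ideas have appeared elsewhere. \citet{Sugiyama} estimate a density difference directly. \citet{MPSV} use the fact that the weights of two mixtures become identifiable when the mixtures share an unknown component; their other two components are known, and the unknown one is the object of the test. The closest rate results are those of \citet{GKMM} and \citet{DNNH}, who study one sample from $F_{\theta_2}+\eta(F_{\theta_1}-F_{\theta_2})$ with $\theta_2$ known. There the weight is recovered from terms of order two in $\theta_1-\theta_2$, or of order four in the normal model. Here both parameters are unknown, there is a nonparametric contaminant, and the orders become three and six. The exponent $12$ is familiar from ordinary mixtures of two normal distributions \citep{HP}, and we borrow from that work the use of moment combinations that are free of location and variance. Recent work on larger normal mixtures also uses moment comparisons for signed sums of normal densities \citep{Sep,Wass}. To our knowledge, none of this literature treats the testing problem (\ref{model})--(\ref{hyp}).

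Section \ref{S:mdpde} shows that the tests based on the MDPDE lack the cancellation. Section \ref{S:wald} introduces Wald-type tests that have it. Section \ref{S:margin} contains the minimax theory, and Section \ref{S:end} some concluding remarks. The proofs are collected in Appendix \ref{S:proofs}.

\subsection{Wald-type tests based on the MDPDE: Failure of the cancellation}\label{S:mdpde}

With a dot denoting the gradient in the parameter, the MDPDE with tuning parameter $\beta\ge0$ has the influence function
\[
\mathcal{IF}(x;\theta)=\Big(\int\dot f_\theta\dot f_\theta^{\,T}f_\theta^{\beta-1}\Big)^{-1}
\Big(\dot f_\theta(x)f_\theta^{\beta-1}(x)-\int\dot f_\theta f_\theta^{\beta}\Big).
\]
Suppose that the matrices $\Psi_i=\partial\psi^T/\partial\theta_i$ have rank $r$, and put
\[
I_\beta(x,y)=\Psi_1^T\mathcal{IF}(x;\theta_1)+\Psi_2^T\mathcal{IF}(y;\theta_2).
\]
Let $n=m$, let $H_0$ hold, and contaminate a proportion $\epsilon/\sqrt n$ of the two samples at $x$ and $y$ respectively. By Theorem 3.6 of \citet{GMBP}, their statistic then has a non-central $\chi^2_r$ limit. The non-centrality is $\epsilon^2$ times a positive definite quadratic form in $I_\beta(x,y)$.

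\begin{proposition}\label{P:fail}
In the normal model, if $\beta>0$ and $\theta_1\ne\theta_2$, the zeros of $x\mapsto I_\beta(x,x)$ are isolated.
\end{proposition}

So a common outlier at almost any position inflates the limiting size, which approaches one as $\epsilon$ grows. In the Behrens--Fisher problem $I_0(x,y)=x-y$ under $H_0$. Thus the classical test has the cancellation but unbounded influence, whereas the robust tests have bounded influence but no cancellation.

\section{General Composite Hypotheses under Common Contamination}\label{S:wald}

Fix a compact convex set $\mathcal K\subset\Theta$ with non-empty interior and any $\varepsilon_0\in(0,1)$. We take $\lambda\in\Lambda=\mathcal K^2\times[1-\varepsilon_0,1]$ and regard $\psi$ as a function of $\lambda$, with $\Psi=\partial\psi^T/\partial\lambda$. For a finite signed measure $P$, let $\|P\|_1$ be its total variation norm and let
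\[
\|P\|^2=\iint e^{-|x-y|^2/2}\,dP(x)\,dP(y)=\int\Big|\int e^{is^Tx}dP(x)\Big|^2\phi(s)\,ds,
\]
where $\phi$ is the standard normal density. This is the Gaussian kernel norm used by \citet{Gretton}. It satisfies $\|P\|\le\|P\|_1$. For the empirical distributions $\widehat G_1,\widehat G_2$ we have
\begin{equation}\label{emp}
E\|\widehat G_1-G_1\|^2\le1/n,\qquad E\|\widehat G_2-G_2\|^2\le1/m.
\end{equation}

In this section $m/(m+n)\to\omega\in(0,1)$. Let $d_\lambda$ be the density of $D_\lambda$ and let $\bar f_\lambda=\omega f_{\theta_1}+(1-\omega)f_{\theta_2}$. In analogy with the function $\dot f_\theta f_\theta^{\beta-1}$ of the MDPDE, define for $\beta>0$
\[
\boldsymbol h_\lambda=\dot d_\lambda\bar f_\lambda^{\,\beta-1},\qquad
J(\lambda)=\int\boldsymbol h_\lambda\dot d_\lambda^{\,T},\qquad
\varphi_\lambda=\Psi(\lambda)^TJ(\lambda)^{-1}\boldsymbol h_\lambda .
\]
Put $\widehat D=\widehat G_1-\widehat G_2$, and let $\widetilde\lambda$ be a measurable minimizer of $\|\widehat D-D_\lambda\|$ over $\Lambda$. Our estimator and Wald-type statistic are
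\[
\widehat\lambda=\widetilde\lambda+J(\widetilde\lambda)^{-1}\int\boldsymbol h_{\widetilde\lambda}\,d(\widehat D-D_{\widetilde\lambda}),\qquad
T^{(\beta)}=N\,\psi(\widehat\lambda)^T\,\widehat\Sigma^{-1}\psi(\widehat\lambda),
\]
where $\widehat\Sigma=\omega\Var_{\widehat G_1}\varphi_{\widetilde\lambda}+(1-\omega)\Var_{\widehat G_2}\varphi_{\widetilde\lambda}$.

\medskip\noindent\textbf{Assumption (A):}
\begin{enumerate}
\item For every $\theta_0$, the map $\theta\mapsto f_\theta/f_{\theta_0}$ into $L_2(F_{\theta_0})$ is infinitely differentiable near $\theta_0$.
\item The functions $f_\theta,\partial_1f_\theta,\dots,\partial_pf_\theta$, taken at any four distinct values of $\theta$, are linearly independent.
\end{enumerate}

\noindent\textbf{Assumption (B):} The map $\lambda\mapsto\boldsymbol h_\lambda$ is continuously differentiable into the space of bounded functions on $\mathcal X$ with the supremum norm.

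\medskip
Both assumptions hold for the normal, Poisson and exponential models; see Appendix \ref{A:first}.

\subsection{Asymptotic Properties}

\begin{theorem}\label{T:wald}
Suppose that (A) and (B) hold. Let the data follow (\ref{model}) with parameters $\lambda_N\in\Lambda$ and with $Q_1,Q_2$ that may change with $N$. Assume that $\lambda_N\to\lambda_0$, where $\theta_{10}\ne\theta_{20}$ and $\Psi(\lambda_0)$ has rank $r$. Assume also that $\psi(\lambda_N)$ and $(1-\eta_N)\|Q_1-Q_2\|_1$ are $O(N^{-1/2})$. With $\varphi=\varphi_{\lambda_0}$, put
\begin{align*}
W_N&=\sqrt N\Big[\psi(\lambda_N)+(1-\eta_N)\int\varphi\,d(Q_1-Q_2)\Big],\\
\Sigma_N&=\omega\Var_{G_1}\varphi+(1-\omega)\Var_{G_2}\varphi .
\end{align*}
For large $N$, the eigenvalues of $\Sigma_N$ lie between two positive constants that do not depend on $Q_1,Q_2$. Moreover, $\widehat\Sigma-\Sigma_N\to0$ in probability and
\[
\Sigma_N^{-1/2}\big(\sqrt N\psi(\widehat\lambda)-W_N\big)\overset{\mathcal L}{\longrightarrow}\mathcal N(0,I_r).
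\]
\end{theorem}

\begin{corollary}\label{C:wald}
Suppose that (A) and (B) hold and that $Q_1=Q_2=Q$. Let $\theta_{10}\ne\theta_{20}$ satisfy $H_0$, with $\Psi$ of rank $r$.
\begin{enumerate}
\item At $(\theta_{10},\theta_{20})$, the distribution of $T^{(\beta)}$ tends to $\chi^2_r$, uniformly in $Q$ and in $\eta\in[1-\varepsilon_0,1]$.
\item For fixed $\eta$ and $Q$, under $\theta_1=\theta_{10}+n^{-1/2}\Delta_1$ and $\theta_2=\theta_{20}+m^{-1/2}\Delta_2$, it tends to $\chi^2_r(W^T\Sigma^{-1}W)$, where $\Sigma=\lim\Sigma_N$ and $W=\sqrt\omega\,\Psi_1^T\Delta_1+\sqrt{1-\omega}\,\Psi_2^T\Delta_2$.
\end{enumerate}
\end{corollary}

No moments of $Q$ are needed, and the outliers may form the majority of both samples. When $r=1$, the signed square root of $T^{(\beta)}$ gives the corresponding one-sided test.

\subsection{Robustness Properties}

Take $1-\eta_N=\epsilon/\sqrt N$ in Theorem \ref{T:wald}, with $Q_1$ and $Q_2$ the point masses at $x$ and $y$. The contamination then adds $\epsilon\{\varphi(x)-\varphi(y)\}$ to $W_N$. This term is bounded and vanishes at $x=y$, so the new tests have both of the properties discussed in Section \ref{S:mdpde}.

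\begin{example}[Equality of two normal means with unequal variances]\label{E:bf}
\normalfont
Write $\theta=(\mu,v)$, with $v$ the variance, and let $\psi=\mu_1-\mu_2$. Consider pure data with $\mu_1=\mu_2=\mu$ and $v_1\ne v_2$. The function
\[
(x-\mu)\bar f_\lambda=\omega v_1\partial_\mu f_{\theta_1}+(1-\omega)v_2\partial_\mu f_{\theta_2}
\]
equals $a^T\dot d_\lambda$ for some vector $a$, and $\int(x-\mu)\dot d_\lambda=\Psi$. At $\beta=0$ this says that $Ja=\Psi$ and $\varphi(x)=x-\mu$. By dominated convergence, $\Sigma\to\omega v_1+(1-\omega)v_2$ as $\beta\downarrow0$. This is the variance in the classical Wald test. So the loss of efficiency under pure data can be made arbitrarily small.
\end{example}

\section{Testing Partial Homogeneity with a Margin}\label{S:margin}

Theorem \ref{T:wald} excludes $\theta_1=\theta_2$. Near that set $D_\lambda\approx\eta(\theta_1-\theta_2)^T\dot F_{\theta_1}$, so to first order a change in $\eta$ cannot be told from a change in the size of the effect. We now determine what any test can achieve when the populations are allowed to be close.

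Let $\kappa$ be an infinitely differentiable real function on $\Theta$ that is not constant on $\mathcal K$. From now on $\psi=\kappa(\theta_1)-\kappa(\theta_2)$, and we test
\[
H_0:\psi=c\quad\mbox{against}\quad H_1:|\psi-c|\ge\varrho .
\]
The margin $c=0$ corresponds to partial homogeneity. The data follow (\ref{model}) with
\begin{equation}\label{class}
\theta_1,\theta_2\in\mathcal K,\qquad 1-\varepsilon\le\eta\le1,\qquad(1-\eta)\|Q_1-Q_2\|_1\le\gamma,
\end{equation}
where $0\le\gamma\le2\varepsilon\le2\varepsilon_0$. The contamination is common if $\gamma=0$, and $Q_1,Q_2$ are unrelated if $\gamma=2\varepsilon$.

Fix $\alpha\in(0,1/2)$. The \emph{minimax separation} $\varrho(c)$ is the infimum of those $\varrho$ for which some test has both error probabilities at most $\alpha$ throughout (\ref{class}). With the convention $\nu/0=\infty$, define
\[
\nu=N^{-1/2}+\gamma,\qquad R_k(c)=\nu+\min\{\varepsilon|c|,\ \nu/|c|^{k}\}.
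\]

\subsection{A Finite-Sample Test and Its Optimality}

Let $\zeta_1=\sqrt{2/(\alpha n)}$ and $\zeta_2=\sqrt{2/(\alpha m)}$. Let $\mathcal C$ be the set of $\lambda\in\mathcal K^2\times[1-\varepsilon,1]$ such that
\[
\|\widehat D-D_\lambda\|\le\zeta_1+\zeta_2+\gamma,\qquad\|\widehat G_i-F_{\theta_i}\|\le\zeta_i+2\varepsilon\quad(i=1,2).
\]
By (\ref{emp}) and Markov's inequality, $\mathcal C$ contains the true parameter with probability at least $1-\alpha$. Hence the test that rejects when $c\notin\psi(\mathcal C)$ has level $\alpha$ for all $n$ and $m$.

The notation $\varrho(c)\asymp R(c)$ will stand for two statements. First, this test has power at least $1-\alpha$ at separation $CR(c)$, for every $c$. Second, $\varrho(c)\ge R(c)/C$ whenever $|c|\le c_1$. The positive constants $C$ and $c_1$ depend only on the parametric family, $\mathcal K$, $\kappa$, $\varepsilon_0$ and $\alpha$. In particular, they do not depend on $n,m,\varepsilon,\gamma$ or $c$.

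Write $\partial_u$ for differentiation in the parameter along a unit vector $u$.

\medskip\noindent\textbf{Assumption (C) at $(\xi,u)$:} The $2p+1$ functions $\partial_jf_\xi$, $\partial_j\partial_uf_\xi$ $(1\le j\le p)$ and $\partial_u^3f_\xi$ are linearly independent.

\begin{theorem}\label{T:gen}
Suppose that (A) holds and that (C) holds for all $\xi\in\mathcal K$ and all $u$. Then $\varrho(c)\asymp R_2(c)$.
\end{theorem}

This covers every regular one-parameter exponential family whose natural statistic has infinite support. Examples are the Poisson model, the exponential model and the normal model with known variance.

\subsection{Special Case: Normal Populations with Unknown Variances}

In the normal model $\partial_\mu^2f=2\partial_vf$, so (C) fails in the direction of the mean. This changes the rates.

\begin{theorem}\label{T:norm}
Consider the normal model with $\theta=(\mu,v)$.
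\begin{enumerate}
\item[(a)] If $\partial_\mu\kappa$ has no zero in $\mathcal K$, then $\varrho(c)\asymp R_5(c)$.
\item[(b)] If, in addition, the restriction $v_1=v_2$ is imposed in (\ref{class}) and in $\mathcal C$, then $\varrho(c)\asymp R_4(c)$.
\item[(c)] If $\kappa$ depends only on $v$ and $\partial_v\kappa$ has no zero in $\mathcal K$, then
\[
\varrho(c)\asymp R_2(c)+\min\{\varepsilon^{2/3}\nu^{1/3},\ \nu^{1/2},\ \nu/|c|\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:worst}
Let $k=2$ in Theorem \ref{T:gen}, and $k=5,4,2$ in parts (a), (b), (c) of Theorem \ref{T:norm}. Then $\sup_c\varrho(c)$ is of the exact order
\[
\nu+\varepsilon^{k/(k+1)}\nu^{1/(k+1)}.
\]
This is also the smallest possible order of the maximal length of a confidence interval for $\psi$ with coverage $1-\alpha$ throughout (\ref{class}).
\end{corollary}

For unrelated contaminations, all these rates reduce to the usual $N^{-1/2}+\varepsilon$. For common contamination they all tend to zero, as Table \ref{Tab} shows.

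\begin{table}[h]
\centering
\caption{Order of the minimax separation for $\gamma=0$ and fixed $\varepsilon\in(0,1)$}\label{Tab}
\begin{tabular}{|l|cc|}\hline
Comparison & $c=0$ & Worst margin\\\hline
Poisson or exponential means & $N^{-1/2}$ & $N^{-1/6}$\\
Normal means, known common variance & $N^{-1/2}$ & $N^{-1/6}$\\
Normal means, unknown common variance & $N^{-1/2}$ & $N^{-1/10}$\\
Normal means, unknown variances & $N^{-1/2}$ & $N^{-1/12}$\\
Normal log-variances, unknown means & $N^{-1/4}$ & $N^{-1/6}$\\\hline
\end{tabular}
\end{table}

\begin{example}[Continuation of Example \ref{E:bf}]
\normalfont
Take $\kappa=\mu$, $\gamma=0$ and a fixed $\varepsilon>0$. The Behrens--Fisher hypothesis can be tested at the parametric rate, uniformly over $\mathcal K^2$ and over all contaminating distributions. The same is true of any fixed nonzero margin. In between, the order of $\varrho(c)$ grows in proportion to $|c|$ from $|c|=N^{-1/2}$ to $|c|=N^{-1/12}$, and then falls like $|c|^{-5}$. Thus a small treatment effect can be detected with far fewer observations than are needed to estimate it with small relative error.
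\end{example}

\section{Concluding remarks}\label{S:end}

Common contamination can be removed from general two-sample testing problems by fitting the difference of the two distributions. For distinct populations this gives chi-square tests with bounded influence and parametric power. For close populations there is an unavoidable cost, whose order is given by Theorems \ref{T:gen} and \ref{T:norm}.

The chi-square approximation of Section \ref{S:wald} is not claimed near $\theta_1=\theta_2$. The test of Section \ref{S:margin} is valid there, but it is conservative and uses the bounds $\varepsilon$ and $\gamma$. Sharp constants and a numerical study of both tests are left for future work.

\appendix
\section{Proof of Results}\label{S:proofs}

By (A1), the map $\theta\mapsto F_\theta$ is smooth in $\|\cdot\|_1$, and hence in $\|\cdot\|$. We often use the following fact. Let $\Phi$ be continuously differentiable on a convex set containing $x_0$, and let $x,x'\to x_0$ in that set. Then
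\begin{equation}\label{mv}
\Phi(x')-\Phi(x)=\Phi'(x_0)(x'-x)+o(|x'-x|).
\end{equation}
If $\Phi'(x_0)$ annihilates no limiting direction of $x'-x$, it follows that $|x'-x|=O(\|\Phi(x')-\Phi(x)\|)$.

\subsection{Proof of Proposition \ref{P:fail} and verification of the assumptions}\label{A:first}

Consider a finite sum $\sum_jP_j(x)e^{q_j(x)}$, where the $P_j$ are polynomials, not all zero, and the $q_j$ are real polynomials with non-constant differences. One term dominates as $x\to\infty$, and one as $x\to-\infty$. Being analytic, the sum has only finitely many real zeros.

The first coordinate of $I_\beta(x,x)$ is $P_1f_{\theta_1}^\beta+P_2f_{\theta_2}^\beta$ plus a constant. Here $P_1\ne0$, since it is a nontrivial combination of the scores. This proves the proposition.

The same fact gives (A2) for the normal model and for the one-parameter exponential families of Section \ref{S:margin}. In the latter, $\partial^jf_\theta/f_\theta$ is a polynomial of degree exactly $j$ in the natural statistic, which gives (C). Condition (A1) holds because the natural statistic has exponential moments near zero. Finally, in the normal, Poisson and exponential models, $\boldsymbol h_\lambda$ and its first two derivatives in $\lambda$ are bounded by $\bar f_\lambda^{\,\beta}$ times a polynomial in $|x|$, locally uniformly in $\lambda$. This gives (B).\hfill$\square$

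\subsection{Proof of Theorem \ref{T:wald} and Corollary \ref{C:wald}}

Put $U=\widehat D-D_{\lambda_N}$, so that
\[
U=(\widehat G_1-G_1)-(\widehat G_2-G_2)+(1-\eta_N)(Q_1-Q_2).
\]
By (\ref{emp}), $\|D_{\widetilde\lambda}-D_{\lambda_N}\|\le2\|U\|=O_P(N^{-1/2})$. By (A2), the map $\lambda\mapsto D_\lambda$ takes the value $D_{\lambda_0}$ only at $\lambda_0$, and its derivative there is injective. Compactness and (\ref{mv}) give $\widetilde\lambda-\lambda_N=O_P(N^{-1/2})$. Also $J(\lambda_0)$ is positive definite, and
\[
\int\boldsymbol h_{\widetilde\lambda}\,d(D_{\widetilde\lambda}-D_{\lambda_N})=J(\widetilde\lambda)(\widetilde\lambda-\lambda_N)+o_P(N^{-1/2}).
\]

For nonrandom functions $g_N$, Chebyshev's inequality gives $\int g_N\,dU=O_P(N^{-1/2}\sup|g_N|)$. By (B), uniformly on $\mathcal X$,
\[
\boldsymbol h_{\widetilde\lambda}-\boldsymbol h_{\lambda_0}=(\boldsymbol h_{\lambda_N}-\boldsymbol h_{\lambda_0})+\dot{\boldsymbol h}_{\lambda_0}(\widetilde\lambda-\lambda_N)+o_P(N^{-1/2}).
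\]
Since $\|U\|_1\le4$, each of the three terms on the right has integral $o_P(N^{-1/2})$ against $U$. Therefore
\[
\widehat\lambda-\lambda_N=J(\lambda_0)^{-1}\int\boldsymbol h_{\lambda_0}\,dU+o_P(N^{-1/2}),
\]
and so
\begin{equation}\label{lin}
\sqrt N\psi(\widehat\lambda)=W_N+\sqrt N\int\varphi\,d\{(\widehat G_1-G_1)-(\widehat G_2-G_2)\}+o_P(1).
\end{equation}

The matrix $\Sigma_N$ is bounded because $\varphi$ is bounded. It is at least $\omega(1-\varepsilon_0)\Var_{F_{\theta_{1N}}}\varphi$, and the limit of this matrix is positive definite. Indeed, if $a^T\boldsymbol h_{\lambda_0}$ equals a constant $b$ almost everywhere, then $0=\int a^T\dot d_{\lambda_0}=\int b\bar f_{\lambda_0}^{\,1-\beta}$. Thus $b=0$, and $a=0$ by (A2).

The Lindeberg theorem now applies to (\ref{lin}). Since $\sup|\varphi_{\widetilde\lambda}-\varphi|\to0$ in probability, we also have $\widehat\Sigma-\Sigma_N\to0$ in probability. This proves the theorem. The first part of the corollary follows by applying it to an arbitrary sequence of pairs $(\eta,Q)$, along a subsequence on which $\eta$ converges. In the second part, $W_N\to W$.\hfill$\square$

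\subsection{Proof of the upper bound in Theorem \ref{T:gen}}\label{A:upper}

Suppose that the true parameter $\lambda'$ lies in $\mathcal C$ and that the test accepts. Then $\mathcal C$ also contains some $\lambda$ with $\psi(\lambda)=c$. Let $\Delta$ denote the value of a quantity at $\lambda'$ minus its value at $\lambda$. By (A2), (\ref{mv}) and compactness, $|\theta'-\theta|\le C\|F_{\theta'}-F_\theta\|$ on $\mathcal K$. Hence
\begin{equation}\label{close}
\|D_{\lambda'}-D_\lambda\|\le C\nu,\qquad|\Delta\eta|\le\varepsilon,\qquad|\Delta\theta_i|\le C(\varepsilon+\nu).
\end{equation}
It suffices to deduce from (\ref{close}) that $|\Delta\psi|$ is at most a constant times the claimed rate. We do so by showing that every sequence of values $(\nu,\varepsilon,c,\lambda,\lambda')$ has a subsequence along which the ratio is bounded. We pass to subsequences without further comment.

\emph{Coordinates.} Write $\theta_1=\xi+tu/2$ and $\theta_2=\xi-tu/2$, with $t\ge0$ and $|u|=1$. Put $w=t^2$ and $z=(\xi,u,w)$, so that $z$ ranges over a compact set. Then $D_\lambda=\eta tS(z)$ and $\psi=t\bar\kappa(z)$, where
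\[
S(z)=\int_{-1/2}^{1/2}\partial_uF_{\xi+stu}\,ds,\qquad
\bar\kappa(z)=\int_{-1/2}^{1/2}\partial_u\kappa(\xi+stu)\,ds .
\]
Both integrals are smooth and even in $t$. They are therefore continuously differentiable in $z$, up to and including $w=0$. At $w=0$ we have $S=\partial_uF_\xi$ and $\partial_wS=\partial_u^3F_\xi/24$. For $w>0$ we have $S=(F_{\theta_1}-F_{\theta_2})/t$. Comparing coefficients by (A2), we see that $S$ never vanishes, and that
\begin{equation}\label{inj}
qS(z')=S(z)\ \mbox{ with }q\ge0\quad\mbox{implies}\quad q=1,\ z'=z .
\end{equation}
In particular, $\|D_\lambda\|$ is of the exact order $t$.

If $t=O(\nu)$, then $t'=O(\nu)$ by (\ref{close}), and so $\Delta\psi=O(\nu)$. Otherwise we may assume that $\nu/t\to0$ and $z\to z_0=(\xi_0,u_0,w_0)$. With $q=\eta't'/(\eta t)$ we have
\[
\|qS(z')-S(z)\|=O(\nu/t).
\]
Thus $q$ is bounded, and (\ref{inj}) gives $q\to1$ and $z'\to z_0$. In particular, $t$ and $t'$ are of the same order.

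\emph{Regular limits.} Call $z_0$ regular if $w_0>0$ or if (C) holds at $(\xi_0,u_0)$. At such a point, the derivative of $(q,z)\mapsto qS(z)$ at $(1,z_0)$ is injective on the directions $(\dot q,\dot\xi,\dot u,\dot w)$ with $\dot u\perp u_0$. For $w_0>0$ this follows from (A2), using the local coordinates $(\theta_1,\theta_2,q/t)$. For $w_0=0$ it follows from (C), because the derivative is
\[
\partial_{\dot qu_0+\dot u}F_{\xi_0}+\partial_{\dot\xi}\partial_{u_0}F_{\xi_0}+\dot w\,\partial^3_{u_0}F_{\xi_0}/24 .
\]
By (\ref{mv}), $|q-1|+|\Delta z|=O(\nu/t)$. This gives the two bounds
\[
\frac{|\Delta t|}t=\Big|\frac{q\eta}{\eta'}-1\Big|=O\Big(\frac\nu t+\varepsilon\Big),\qquad
\frac{|\Delta t|}t\le\frac{|\Delta w|}{t^2}=O\Big(\frac\nu{t^3}\Big).
\]
Since $\Delta\psi=c\,\Delta t/t+t'\Delta\bar\kappa$ and $|c|=O(t)$, we conclude that $\Delta\psi=O(R_2(c))$. In Theorem \ref{T:gen} every limit is regular.\hfill$\square$

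\subsection{Proof of the upper bounds in Theorem \ref{T:norm}}

We continue the preceding argument. As $c=\psi(\lambda)$ is bounded, $R_2(c)=O(R_k(c))$ for $k\ge2$. So only the limits $z_0$ that are not regular remain to be treated.

The operator $\partial_u$ multiplies the normal moment generating function by $L(s)=u_1s+u_2s^2/2$. If $u_2\ne0$, the polynomials $s,s^2,sL,s^2L,L^3$ have distinct degrees, and (C) holds. We may therefore assume that $w_0=0$ and $u_0=(\pm1,0)$. For the rest of the appendix, write
\[
\xi=(\mu,v),\quad\delta=\mu_1-\mu_2,\quad\tau=(v_1-v_2)/2,\quad r=\tau/\delta,\quad y=\delta^2 .
\]
Then $|\delta|/t\to1$, $\eta'\delta'/(\eta\delta)\to1$, and $\rho:=\max\{|r|,|r'|,|\delta|,|\delta'|\}\to0$.

The moment generating function of $D_\lambda$ is
\begin{equation}\label{mgf}
M_\lambda(s)=2\eta\,e^{\mu s+vs^2/2}\sinh\frac{\delta s(1+rs)}2=\operatorname{sgn}(\delta)\,s\,\exp\Big(\sum_{j\ge0}a_js^j\Big).
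\end{equation}
From $\log\{\sinh(x/2)/(x/2)\}=x^2/24-x^4/2880+O(x^6)$ we obtain
\begin{gather*}
a_0=\log(\eta|\delta|),\qquad a_1=\mu+r,\qquad a_2=\frac v2-\frac{r^2}2+\frac y{24},\\
a_3=\frac{r^3}3+\frac{ry}{12},\qquad a_4=-\frac{r^4}4+\frac{r^2y}{24}-\frac{y^2}{2880},\qquad a_5=\frac{r^5}5-\frac{ry^2}{720}.
\end{gather*}
For $j\ge3$, $a_j$ is a polynomial in $(r,y)$ with $a_j(br,b^2y)=b^ja_j(r,y)$. Put $B=\sum_{j=0}^5|\Delta a_j|$, and note that $B\to0$.

\emph{Step 1: recovering $(r,y)$.} We claim that $\Gamma=(a_3,a_4,a_5)$ is injective on $\{y\ge0\}$, with an injective derivative away from the origin.

The sign of $a_3$ is that of $r$. If $r=0$, then $a_4$ determines $y$. If $12a_3=b>0$, then $y=b/r-4r^2$ and
\[
720\,a_5=128r^5+8br^2-b^2/r,
\]
which is strictly increasing in $r>0$. The case $r<0$ is symmetric, so $\Gamma$ is injective. The Jacobian determinant of $(a_3,a_5)$ is
\[
-r(720r^4+24r^2y+y^2)/8640,
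\]
and that of $(a_3,a_4)$ at $r=0$ is $-y^2/17280$. This proves the claim.

The pair of points $(r/\rho,y/\rho^2)$ and $(r'/\rho,y'/\rho^2)$ lies in a fixed compact set on which the two points are never both zero. The claim, (\ref{mv}) and homogeneity therefore give
\begin{equation}\label{inv}
\frac{|\Delta r|}\rho+\frac{|\Delta y|}{\rho^2}\le C\sum_{j=3}^5\frac{|\Delta a_j|}{\rho^j}\le\frac{CB}{\rho^5}.
\end{equation}

\emph{Step 2: bounding $B$.} The series $\sum_{j\ge6}a_j(r,y)s^j$ is jointly holomorphic for $|r|,|y|<2$ and small $|s|$, and it vanishes to order six at $s=0$. By homogeneity and (\ref{inv}), uniformly for complex $|s|\le1$,
\[
\Big|\sum_{j\ge6}\Delta a_js^j\Big|\le C\rho^6\Big(\frac{|\Delta r|}\rho+\frac{|\Delta y|}{\rho^2}\Big)=o(B).
\]
Hence $M_{\lambda'}(s)-M_\lambda(s)=M_\lambda(s)\{\sum_{j\le5}\Delta a_js^j+o(B)\}$ on this disc, where $|M_\lambda(s)|$ is of the exact order $t|s|$. Restrict to the segment from $-i$ to $i$ and use the equivalence of norms on polynomials of degree at most five. This yields $\|D_{\lambda'}-D_\lambda\|\ge tB/C$, and therefore
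\[
B=O(\nu/t).
\]

\emph{Step 3: the individual parameters.} Put $X=|\Delta\delta/\delta|$ and $Y=\min\{\varepsilon t,\nu/\rho^2\}$. Note that $|\Delta y|$ is of the exact order $t^2X$. The bound on $\Delta a_0$ and (\ref{inv}) give, respectively,
\begin{equation}\label{X}
X=O(\nu/t+\varepsilon),\qquad X=O\big(\nu/(t\rho)^3\big).
\end{equation}
Next,
\[
\Delta a_3=\Big(\frac{r^2+rr'+r'^2}3+\frac{y'}{12}\Big)\Delta r+\frac{r\,\Delta y}{12},
\]
and the bracket is of the exact order $\rho^2$. Thus $t|\Delta r|=O(\nu/\rho^2+|\tau|X)$. From $\Delta a_1$ and (\ref{close}) we also have $t|\Delta r|=O(\nu+\varepsilon t)$. Now use the formulas for $a_1$ and $a_2$, together with $\Delta\tau=\delta'\Delta r+r\Delta\delta$, to obtain
\begin{equation}\label{rest}
\begin{gathered}
t|\Delta r|+t|\Delta\mu|+|\Delta\tau|=O(\nu+|\tau|X+Y),\\
|\Delta v|=O(\nu/t+|\Delta r|+X).
\end{gathered}
\end{equation}

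\emph{Step 4: the contrast.} We have $\psi=\delta A_1+\tau A_2$, where $A_1$ and $A_2$ are the averages of $\partial_\mu\kappa$ and $2\partial_v\kappa$ over the segment from $\theta_2$ to $\theta_1$. Both are Lipschitz functions of $(\theta_1,\theta_2)$.

In case (a), $|c|$ is of the exact order $t$, and (\ref{rest}) gives $\Delta\psi=O(\nu+tX+Y)$. Since $\rho\ge|\delta|$, this is $O(R_5(c))$ by (\ref{X}).

In case (b), $r=r'=0$, so $|\Delta a_4|$ is of the exact order $t^4X$. Hence $X=O(\nu/t^5)$, and the same bound for $\Delta\psi$ becomes $O(R_4(c))$.

In case (c), $A_1=0$ and $A_2$ depends only on $(v,\tau)$. Moreover, $|c|$ is of the exact order $|\tau|$, and $|\tau|\le|\delta|\rho\le\rho^2$. By (\ref{rest}) and (\ref{X}),
\[
\Delta\psi=O(|\Delta\tau|+|\tau\Delta v|)=O(\nu+|\tau|X+Y)=O(R_2(c)+Y).
\]
We also have $\Delta\psi=O(|\tau|+|\tau'|)=O(\rho^2)$, so $Y$ may be replaced by $\min\{Y,\rho^2\}$. This is at most $\nu^{1/2}$. It is also at most $\nu/\rho^2=O(\nu/|c|)$, and at most $(\varepsilon t)^{2/3}(\nu/\rho^2)^{1/3}=O(\varepsilon^{2/3}\nu^{1/3})$.\hfill$\square$

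\subsection{Proof of the lower bounds in Theorems \ref{T:gen} and \ref{T:norm}}

Interchanging the samples only changes the sign of $c$. So we assume that $n\le m$, which gives $N\ge n/2$. We use Le Cam's two-point method in the following form.

\begin{lemma}\label{L:two}
There is a constant $b_0>0$ with the following property. Suppose that $\lambda,\lambda'\in\Lambda$ satisfy $\psi(\lambda)=c$ and
\[
1-\varepsilon\le\eta'\le\eta=1-\varepsilon/2,\qquad|\Delta\theta_i|\le b_0\varepsilon,\qquad
\int\frac{(d_\lambda-d_{\lambda'})^2}{f_{\theta_1}}\le b_0^2\nu^2 .
\]
Then $\varrho(c)\ge|\Delta\psi|$.
\end{lemma}

\noindent\emph{Proof.} For small $b_0$, the function
\[
\max\{0,\ \eta'f_{\theta_1'}-\eta f_{\theta_1},\ \eta'f_{\theta_2'}-\eta f_{\theta_2}\}
\]
has integral at most $\sum_i\|F_{\theta_i'}-F_{\theta_i}\|_1\le\varepsilon/2$. Increase it to a function $\pi$ with integral $\varepsilon/2$. The densities $g_i=\eta f_{\theta_i}+\pi$ follow (\ref{model}) with parameter $\lambda$ and common contamination. The functions $\pi_i'=g_i-\eta'f_{\theta_i'}$ are nonnegative and have integral $1-\eta'$. Their difference $\pi_1'-\pi_2'$ is $e:=d_\lambda-d_{\lambda'}$.

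If $\gamma\ge N^{-1/2}$, the Cauchy--Schwarz inequality gives $\int|e|\le b_0\nu\le\gamma$. The same pair $(g_1,g_2)$ then belongs to the class (\ref{class}) with parameter $\lambda'$, and no test can separate $\lambda$ from $\lambda'$.

If $\gamma<N^{-1/2}$, consider the pair $(g_1-e,g_2)$. It has parameter $\lambda'$ and the common contaminating part $\pi_2'$. Since $g_1\ge f_{\theta_1}/2$, we have $\int e^2/g_1\le16b_0^2/n$. The chi-square divergence between the two joint distributions of the data is thus at most $\exp(16b_0^2)-1$. For small $b_0$, the two rejection probabilities of any test differ by less than $1-2\alpha$.\hfill$\square$

\medskip
Fix an interior point $\theta_0$ of $\mathcal K$ and a unit vector $u$ with $\partial_u\kappa(\theta_0)\ne0$. In case (b) take $u=(1,0)$. In every construction below, $\theta_1=\theta_0$ and all parameter values are close to $\theta_0$. The letter $b$ denotes a sufficiently small positive constant, and $\eta=1-\varepsilon/2$ whenever the lemma is used.

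\emph{The term $\nu$.} For $|c|\le c_1$, choose $\theta_2=\theta_0-tu$ with $\psi=c$. Here $t$ may have either sign, and $|t|$ is of the exact order $|c|$. Changing only $\theta_1$, to $\theta_0+b\gamma u$, and applying the lemma gives $\varrho(c)\ge\gamma/C$. With pure data, changing $\theta_1$ to $\theta_0+bN^{-1/2}u$ gives a chi-square divergence of at most $Cb^2/n$ per observation. As in the lemma, this yields $\varrho(c)\ge N^{-1/2}/C$.

\emph{The rate $R_2$.} For $c\ne0$, keep the same $\lambda$ and let $h=b\min\{\varepsilon,\nu/|c|^3\}$. Take
\[
\theta_1'=\theta_1+htu/2,\qquad\theta_2'=\theta_2-htu/2,\qquad\eta'=\eta/(1+h).
\]
Then $D_\lambda-D_{\lambda'}=\eta t\{S(\xi,u,t^2)-S(\xi,u,(1+h)^2t^2)\}$. By (A1) and evenness in $t$, the density of $S$ divided by $f_{\theta_0}$ is a Lipschitz function of $w$ with values in $L_2(F_{\theta_0})$. Hence $\int e^2/f_{\theta_0}\le Ch^2t^6$, and the lemma applies. Since $|\Delta\psi|\ge h|c|/C$, we get $\varrho(c)\ge R_2(c)/C$. This completes the proof of Theorem \ref{T:gen}. Assumption (C) was not used, so the bound also holds in Theorem \ref{T:norm}.

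\emph{A family of normal pairs.} For $P=(r,\delta)\in[-1,2]\times[1,2]$ and small $|t|$, define
\[
\theta_{1,2}(t,P)=\Big(\mu_*-tr\pm\frac{t\delta}2,\ \ v_*+t^2\Big(r^2-\frac{\delta^2}{12}\Big)\pm t^2r\delta\Big).
\]
By (\ref{mgf}), for small $|ts|$ the difference of these two normal distributions has the moment generating function
\begin{equation}\label{fam}
t\delta s\,\exp\Big\{\mu_*s+v_*s^2/2+\sum_{j\ge3}a_j(r,\delta^2)(ts)^j\Big\}.
\end{equation}
Given $P$ and $P'$, choose $(\mu_*,v_*)$ so that $\theta_1(t,P)=\theta_0$. With this choice and the same $t$, let $P$ and $P'$ define $\lambda$ and $\lambda'$, where $\eta'=\eta\delta/\delta'$. We claim that, if the coefficients $a_j$ agree at $P$ and $P'$ for $3\le j<k$, then
\begin{equation}\label{match}
|\Delta\theta_i|\le C|t|\,|P'-P|,\qquad\Big(\int e^2/f_{\theta_0}\Big)^{1/2}\le C|t|^{k+1}|P'-P| .
\end{equation}

The first bound is immediate. For the second, $\Xi=e/(\eta f_{\theta_0})$ is a smooth function of $(t,P,P')$ with values in $L_2(F_{\theta_0})$. It vanishes when $P=P'$, so $\partial_t^{k+1}\Xi$ has norm at most $C|P'-P|$. By (\ref{fam}), the inner product of $\Xi$ with $\exp(sx)$ is $O(t^{k+1})$ for each real $s$. These exponentials span a dense subspace, so the derivatives of $\Xi$ in $t$ of orders $0,\dots,k$ vanish at $t=0$. Taylor's formula now gives (\ref{match}).

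\emph{Cases (a) and (b).} Let $c\ne0$, let $k=5$ in case (a) and $k=4$ in case (b), and put $h=b\min\{\varepsilon,\nu/|c|^{k+1}\}$. In case (b), take $P=(0,1)$ and $P'=(0,1+h)$. Then $a_3=0$ at both points, and each pair has equal variances.

In case (a), consider the curve $12a_3=1$. On it, $\delta^2=1/r-4r^2$ and
\[
2880\,a_4=-1216r^4+128r-r^{-2}.
\]
This function is strictly concave. Its derivative is positive at $r=1/4$ and negative at $r=1/2$, so it has a maximum at some $r_*\in(1/4,1/2)$. By the intermediate value theorem, $a_4$ takes equal values at $r'$ and $r=r'+h$ for some $r'\in[r_*-h,r_*]$. Let $P$ and $P'$ be the corresponding points of the curve.

In both cases $\delta'>\delta$, and both $\delta'-\delta$ and $|P'-P|$ are of the exact order $h$. Since $\psi(\lambda)=t\delta\,\partial_\mu\kappa(\theta_0)+O(t^2)$, we can choose $t$, with $|t|$ of the exact order $|c|$, so that $\psi(\lambda)=c$. By (\ref{match}) the lemma applies, and
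\[
\Delta\psi=t(\delta'-\delta)\,\partial_\mu\kappa(\theta_0)+O(t^2h).
\]
For small $c_1$ this gives $\varrho(c)\ge h|c|/C$. Together with the term $\nu$, we get $\varrho(c)\ge R_k(c)/C$.

\emph{Case (c).} Only the last term of the rate remains. We may assume that $\nu\le\varepsilon$, since otherwise this term is at most $\nu$. For a small constant $t_0$ and a large constant $C_1$, define $t>0$ and $h$ by
\[
t^2=\max\{C_1|c|,\ t_0^2\nu^{1/2},\ t_0^2(\nu/\varepsilon)^{2/3}\},\qquad h=b\nu/t^4 .
\]
For small $c_1$ we have $t\le t_0$. Writing $v_0$ for the variance at $\theta_0$, there is an $r\in[-1,1]$ with $\kappa(v_0)-\kappa(v_0-2t^2r)=c$. Take $P=(r,1)$, $P'=(r+h,1)$ and $k=3$. We have
\[
h\le b/t_0^4,\qquad th\le b\varepsilon/t_0^3,\qquad t^4h=b\nu .
\]
So for small $b$ the lemma applies, by (\ref{match}). All four variances are $v_0+O(t^2)$, and $\Delta v_i=O(t^2h)$. Hence
\[
\Delta\psi=2t^2h\,\partial_v\kappa(v_0)+O(t^4h).
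\]
This gives $\varrho(c)\ge\nu/(Ct^2)$, which is the required bound.\hfill$\square$

\subsection{Proof of Corollary \ref{C:worst}}

The minimum in $R_k(c)$ is at most the weighted geometric mean $\varepsilon^{k/(k+1)}\nu^{1/(k+1)}$ of its two entries. The extra term in case (c) obeys the same bound. If $\nu\le\varepsilon$, this order is reached at $c=c_1(\nu/\varepsilon)^{1/(k+1)}$. Otherwise the term $\nu$ dominates.

The upper bounds were proved for any two points of $\mathcal C$, so the convex hull of $\psi(\mathcal C)$ is a confidence interval whose length is at most of the stated order. Conversely, an interval with coverage $1-\alpha$ and length always at most $\ell$ gives, by inversion, $\varrho(c)\le\ell$ for every $c$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Basu et~al.(1998)]{BHHJ}
Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 549--559.

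\bibitem[Chen et~al.(2016)]{CGR}
Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electronic Journal of Statistics}, 10, 3752--3774.

\bibitem[Do et~al.(2023)]{DNNH}
Do, D., Nguyen, H., Nguyen, K. and Ho, N. (2023). Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808.

\bibitem[Gadat et~al.(2020)]{GKMM}
Gadat, S., Kahn, J., Marteau, C. and Maugis-Rabusseau, C. (2020). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56, 1391--1418.

\bibitem[Ghosh et~al.(2017)]{GMBP}
Ghosh, A., Martin, N., Basu, A. and Pardo, L. (2017). A new class of robust two-sample Wald-type tests. arXiv:1702.04552.

\bibitem[Gretton et~al.(2012)]{Gretton}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 723--773.

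\bibitem[Hardt and Price(2015)]{HP}
Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. \emph{Proceedings of the 47th ACM Symposium on Theory of Computing}, 753--760.

\bibitem[Lambert(1985)]{Lambert}
Lambert, D. (1985). Robust two-sample permutation tests. \emph{Annals of Statistics}, 13, 606--625.

\bibitem[Milhaud et~al.(2024)]{MPSV}
Milhaud, X., Pommeret, D., Salhi, Y. and Vandekerkhove, P. (2024). Two-sample contamination model test. \emph{Bernoulli}, 30, 170--197.

\bibitem[Sugiyama et~al.(2013)]{Sugiyama}
Sugiyama, M., Kanamori, T., Suzuki, T., du Plessis, M.~C., Liu, S. and Takeuchi, I. (2013). Density-difference estimation. \emph{Neural Computation}, 25, 2734--2775.

\bibitem[arXiv:2612.46005(2027)]{Sep}
Separation-dependent minimax rates for finite location-scale Gaussian mixtures (2027). Preprint, arXiv:2612.46005.

\bibitem[arXiv:2612.49006(2027)]{Wass}
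Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances (2027). Preprint, arXiv:2612.49006.

\end{thebibliography}
\end{document}
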